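# Is Shared Information Necessary? A Version-Space Perspective on Depth and Width in Program Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Scattered Forest Search (SFS) passes what it learns from failed repairs to its other branches. In the version-space analysis of SFS by Tanaka and Sato, however, a failed test prunes the hypotheses of only one program, and every new program starts from scratch. We ask how many refinement rounds this forgetting costs. When failed tests are sound and drawn at random, we give a search that uses each test only to repair the program that failed it. The search generates the correct program in $O(L)$ expected rounds, where $L\le\log_2|C|$ is the Littlestone dimension of the program class $C$. This order is optimal, and earlier learners attained it by pooling all past counterexamples. We then show that a search without sharing needs both depth and width. On a single task, our search needs $O(\log|C|)$ programs, whereas every chain of refinements and every search that refines only its initial programs needs $|C|^{\Omega(1)}$. Attaining $O(\log|C|)$ requires depth and width that are both $\Omega(\log|C|)$.

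## 1 Introduction

Multi-turn program correction improves a generated program using the tests that it fails. SFS (Light et al., 2025) organizes these attempts in a forest and distributes feedback among the branches. Tanaka and Sato (2026) place SFS between two simpler methods. Line always refines the latest program. Iterative Refinement of Repair Instructions (IRRI) always refines an initial program and accumulates shared information.

Their analysis takes a hypothesis to be a pair consisting of a program and a repair instruction. Let $H_c$ be the hypotheses with program $c$, and let $H_c(e)$ be those consistent with a failed test $e$. The surviving hypotheses evolve by

$$
\mathcal V_t=\begin{cases}\mathcal V_{t-1}\cup H_{c_t}(e_t)&\text{if } c_t \text{ is new},\\ (\mathcal V_{t-1}\cap H_{c_t}(e_t))\cup(\mathcal V_{t-1}\setminus H_{c_t})&\text{otherwise.}\end{cases}\tag{1}
$$

They study when $\mathcal V_t$ is monotone and non-empty, but do not bound the number of rounds needed to reach a correct program.

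Rule (1) has an unusual feature: a test observed at one program is never applied to another. A search that stays at one program learns only about that program's errors, and a search that moves on leaves its evidence behind. This suggests our question: **can a search that never shares a failed test be as fast as one that remembers everything?**

We answer it in the model of random counterexamples (Angluin and Dohrn, 2017).

1. The optimal order $O(L)$ is attainable without sharing, for every finite program class and every input distribution (Theorem 1). Our method, Contracting Repair Search (CRS), accepts a repair only when the next proposed repair is much smaller.
2. Without sharing, a forest can be exponentially faster than both extremes. We give lower bounds at every width and depth (Theorem 2).

## 2 Related work

Version spaces are due to Mitchell (1977), and learning from counterexamples was formalized by Angluin (1988). For counterexamples drawn from a known distribution, Angluin and Dohrn (2017) showed that $\log_2|C|$ expected queries suffice; see also Bhatia (2018). Chase et al. (2023) obtained a bound linear in the dimension of Littlestone (1988). Braverman et al. (2026) extended this to multiclass labels and all symmetric counterexample generators. These learners choose each query using the counterexamples to all earlier queries. For Boolean programs and random counterexamples, Theorem 1 attains the same order with no such pooling.

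Głuch and Urbanke (2021) reduce error using batches of counterexamples, but they combine batches from different queries and output a vote outside the class. Jain and Kinber (2006) study forgetful learners that receive counterexamples, in the setting of identification in the limit. For code generation, Menet et al. (2026) analyze refinement as Thompson sampling conditioned on the whole history.

We borrow several ideas. The multiplicative penalty comes from Littlestone and Warmuth (1994). Preferring the smallest adequate change follows learning from positive examples (Natarajan, 1987). Measuring complexity separately at each scale goes back to Le Cam (1973). Our acceptance rule resembles the natural monotonicity test for Newton's method (Deuflhard, 2004). The width lower bound adapts the hide-and-seek argument of Shamir (2014).

## 3 Problem setting and refinement methods

### 3.1 Problem setting

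We identify a program with its input–output behavior, so information cannot be stored in comments. Let $C$ be a finite set of at least two programs on a finite input set, and let $D$ be a distribution of full support on the inputs. Write

$$d(c,f)=\Pr_{x\sim D}[c(x)\ne f(x)],\qquad B(c,t)=\{f\in C:d(c,f)\le t\}.$$

A test is a pair $e=(x,y)$, and $P_e=\{f\in C:f(x)=y\}$ is the set of programs that pass it. The search knows $C$ and $D$, but not the correct program $g\in C$. As with Pass@$k$, it succeeds once it has generated $g$. We count refinement rounds and do not restrict computation.

### 3.2 Local forest search

A search starts from $N$ initial programs chosen independently of $g$. Each node of its forest carries a program and an initially empty list of tests. Two nodes may carry the same program, and they keep separate lists. A round of a *local* search has three steps.

1. A selection rule chooses a node. It sees the forest of programs, but no tests.
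2. One test failed by that node's program is appended to the node's list.
3. A repair rule creates a child. It sees only that node's program and list.

Both rules may be randomized. This is the flow of information in (1), where we take the observations at $c$ to be the tests that $c$ fails. We do not require the child to pass every test in the list.

The *width* is the largest number of children of a node, and the *depth* is the largest distance from a root. Line has width one. IRRI without its shared information has depth one.

### 3.3 Contracting Repair Search (CRS)

Fix $\varepsilon=1/500$. A *weight* is a map

$$W(\varphi)=\max_{\mu\in\mathcal M}\sum_{f\in C}\mu(f)\varphi(f)\qquad(\varphi:C\to[0,\infty)),$$

where $\mathcal M$ is a finite family of nonnegative measures on $C$. We write $W(S)=W(\mathbf 1_S)$. We require $W(\{f\})>0$ for every $f$, and

$$W(\varphi\mathbf 1_{P_e})+W(\varphi\mathbf 1_{C\setminus P_e})\le(1+\varepsilon)W(\varphi)\quad\text{for all }\varphi,e.\tag{2}$$

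The simplest example is a single prior of full support. For $S\neq\varnothing$, take a measure attaining $W(S)$, restrict it to $S$, and normalize it to a probability measure $\mu_S$. Then

$$W(\varphi\mathbf 1_S)\ge W(S)\,\mathbb E_{\mu_S}[\varphi].\tag{3}$$

**Initial Generation.** Start from any one program $c$, and set $\rho=1$.

**Repair Rule.** Suppose a node carries $c$ and has $k$ tests. If $k=1$, return $c$ unchanged. Otherwise proceed as follows.

1. Let $\varphi_k(f)=2^{-j}$, where $j$ is the number of tests in the list that $f$ fails. Call $f\ne c$ *supported* if, with $s=d(c,f)$,
$$W(\varphi_k\mathbf 1_{B(f,\varepsilon s)})\ge2^{-3\varepsilon k}\,W(B(c,2s)).$$
2. If no program is supported, return a program farthest from $c$. Otherwise let $f_0$ be a supported program nearest to $c$, and put $B_0=B(f_0,20\varepsilon\, d(c,f_0))$.
3. Among the sets $B_0\cap B(z,t)$ with $z\in C$ and weight at least $\frac34W(B_0)$, let $B_1$ be one with the least $t$. Return a draw from $\mu_{B_1}$.

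For $k\geq2$, the output always differs from $c$.

The operation $\mathrm{Probe}(c,k)$ takes an unrefined node carrying $c$, refines it $k$ times, and returns the program of the last child. The first child is a copy of $c$, so unrefined nodes remain available for both $c$ and the returned program.

**Refinement Process.** The search runs in stages. A stage makes trials with $k=k_0,2k_0,4k_0,\ldots$, where $k_0$ is an absolute constant fixed in Appendix A.1. A trial computes

$$f=\mathrm{Probe}(c,k),\qquad f'=\mathrm{Probe}(f,k).$$

It is accepted if

$$d(f,f')\le d(c,f)/10\qquad\text{and}\qquad d(c,f)\le k\rho.\tag{4}$$

On acceptance, the next stage starts with $(c,\rho)\leftarrow(f,d(f,f'))$.

The selection rule only compares programs with each other, so CRS is local.

## 4 Theoretical analysis of local search

### 4.1 Definitions and assumptions

Let $L$ be the Littlestone dimension of the pass/fail relation. It is the greatest depth of a complete binary tree of tests in which every root-to-leaf sequence of outcomes is realized by some program in $C$. It always satisfies $L\le\log_2|C|$, and for Boolean programs it is the usual Littlestone dimension.

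**Assumption 1 (Sound random feedback).** A test observed at $c\ne g$ is $(x,g(x))$, where $x$ is a fresh draw from $D$ conditioned on $c(x)\ne g(x)$.

**Assumption 2 (Realizability).** For all $c,f\in C$, some repair instruction turns $c$ into $f$.

Under Assumption 2, every program is one repair away from $g$. Any advantage of depth must therefore come from the information it provides.

### 4.2 Search without shared information

**Theorem 1.** There is an absolute constant $A$ with the following property. Under Assumptions 1 and 2, let $T$ be the number of rounds until CRS generates $g$. For every $C$, $D$, $g$ and initial program, the following bounds hold.

1. (General weight) $\mathbb E[T]\le A\left(1+\log_2\dfrac{W(C)}{W(\{g\})}\right)$.
2. (Prior) If $W$ is a prior $\pi$, then $\mathbb E[T]\le A\left(1+\log_2\dfrac1{\pi(g)}\right)$.
3. (Littlestone dimension) For a weight depending only on $C$, $\mathbb E[T]\le A(1+9L)$.

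Appendix A.1 contains the proof. For comparison with the second bound, independent sampling from $\pi$ needs $1/\pi(g)$ programs on average.

The main obstacle is that the failures of $c$ cannot reveal what a repair breaks. They give only one-sided information: the length of a proposed repair is rarely much smaller than the error of the program being repaired. Rule (4) applies this fact to the child, and so certifies progress without a validation score.

A stage at error $\ell$ then costs roughly the logarithm of the ratio between the weights of two balls around $g$, one larger and one smaller than $\ell$. These costs telescope. Step 3 of the repair rule skips the scales at which the weight barely changes, which removes all dependence on $D$.

### 4.3 Necessity of depth and width

**Theorem 2.** For every $n\geq1$ there are a class of $4^n$ Boolean programs and a distribution $D$ with the following property. Let $g$ be uniform. Under Assumptions 1 and 2, let $p_{\rm succ}$ be the success probability of a search with $N$ initial programs and $T\le2^n$ rounds.

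1. (Bounded width) Every local search of width at most $w$ satisfies
$$p_{\rm succ}\le\frac38+\frac{N+12\cdot2^w\,w\,n\,T}{2^n}.$$
This holds even if the selection rule sees the exact error of every node.
2. (Bounded depth) Every local search of depth at most $K$, where $1\le K\le\min(n,T)$, satisfies
$$p_{\rm succ}\le\frac18+\frac N{2^n}\left(\frac{8nT}{K^2}\right)^K.$$
This holds even if the selection rule knows $g$.
3. (Unrestricted sharing) If both rules see all past programs and tests, then
$$p_{\rm succ}\le\frac18+\frac{N+T}{2^n}\sum_{i\le T}\binom ni.$$

Appendix A.2 contains the proof. On this task, the two theorems give the following numbers of programs $N+T$ for success probability $1/2$.

| Search | Programs needed |
|---|---|
| Line, with any number of restarts | $\Omega(2^n/n)$ |
| IRRI without shared information | $\Omega(2^{n/2}/\sqrt n)$ |
| Best local forest search | $\Theta(n)$ |
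| Best search with unrestricted sharing | $\Theta(n)$ |

Moreover, a local search with $N+T=O(n)$ needs width $n-O(\log n)$ and depth $\Omega(n)$.

With shared information, depth one is enough. IRRI can treat each child as a query, record the test that the child fails, and run the learner of Chase et al. (2023) on the pass/fail relation. Thus the optimal order can be reached either by sharing or by combining depth with width. This is consistent with the similar performance of SFS and IRRI reported by Tanaka and Sato (2026), since both of their implementations share information.

## 5 Conclusion

We have shown that confining each failed test to the program that failed it preserves the optimal $O(L)$ round complexity. In the worst case, this requires both depth and width, and giving up either is exponentially costly.

These results concern information rather than practical efficiency, and we report no experiments. The constant $A$ is large, the repair rule need not be efficiently computable, and the tests are assumed sound. We leave open the case of false-negative tests. We also leave open whether local search is within a constant factor of unrestricted search for each individual pair $(C,D)$.

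## A Proofs

### A.1 Proof of Theorem 1

Every weight is monotone, subadditive and positively homogeneous. We begin with two further facts about weights.

**Lemma 1.** There is a weight with $W(\{f\})=1$ for all $f$ and $W(C)\le\varepsilon^{-L}$.

*Proof.* Define trees and their measures recursively. A leaf is a program $f$, with unit mass at $f$. An internal node consists of a test $e$ and two subtrees, one whose leaves all pass $e$ and one whose leaves all fail $e$. Its measure is the sum of their measures divided by $1+\varepsilon$. Let $\mathcal M$ be the family of these measures. The leaves of a tree are distinct, so $\mathcal M$ is finite and $W(\{f\})=1$.

Inequality (2) is trivial if $P_e$ or its complement is empty, so suppose neither is. Deleting leaves and suppressing nodes with one child does not decrease the mass of any remaining leaf. Hence the two terms on the left of (2) are attained by trees with leaves in $P_e$ and in $C\setminus P_e$, respectively. Joining these trees at $e$ proves (2).

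We show by induction that a tree whose leaf set has dimension $h$ has mass at most $\varepsilon^{-h}$. This is clear for a leaf. At an internal node, both subtrees have leaf sets of dimension at most $h$, and one has dimension at most $h-1$. The mass is therefore at most $(\varepsilon^{-h}+\varepsilon^{-h+1})/(1+\varepsilon)=\varepsilon^{-h}$. ∎

**Lemma 2.** Let $S\ne\varnothing$. For $j=1,2$, suppose that $S_j\subseteq S\cap B(z_j,t)$ and $W(S_j)\ge\frac34W(S)$. Then $d(z_1,z_2)\le4t$.

*Proof.* Suppose $d(z_1,z_2)>4t$. Draw $x$ from $D$ conditioned on $z_1(x)\ne z_2(x)$, and put $e=(x,z_1(x))$. Each member of $S_1$ passes $e$ with probability at least $3/4$, and each member of $S_2$ fails it with probability at least $3/4$. Taking expectations in (2) and using (3),

$$(1+\varepsilon)W(S)\ge\tfrac34\bigl(W(S_1)+W(S_2)\bigr)\ge\tfrac98W(S),$$

which is a contradiction. ∎

We next analyze one call $\mathrm{Probe}(c,k)$ with $c\ne g$ and $k\ge4$. Let $\ell=d(c,g)$, and let $p(f)$ be the probability that $f$ passes a test observed at $c$. Then

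$$p(f)\le\frac{d(c,f)}\ell,\qquad|p(f)-p(f')|\le\frac{d(f,f')}\ell,\qquad d(f,g)\le d(c,f)+(1-2p(f))\ell.\tag{5}$$

The first two inequalities are immediate. For the third, the inputs where both $c$ and $f$ are wrong have mass $(1-p(f))\ell$. Those where only $f$ is wrong have mass at most $d(c,f)-p(f)\ell$.

**Lemma 3.** Let $F\neq\varnothing$ be a fixed set on which $p\le q$, where $q>0$. The event $W(\varphi_k\mathbf 1_F)\ge2^{-3\varepsilon k}W(F)$ has probability at most $(4q)^{k/2}$. If $q\le1-7\varepsilon$, its probability is also at most $\exp(-2\varepsilon^2k)$.

*Proof.* We may assume $q\le1$. Let $\psi_i=\varphi_i\mathbf 1_F$, where $\varphi_i$ uses the first $i$ tests. Before drawing test $e_i$, choose a measure $\mu$ attaining $W(\psi_{i-1})$, and put

$$U_i=\frac{\sum_{f\in P_{e_i}}\mu(f)\psi_{i-1}(f)}{W(\psi_{i-1})}\in[0,1].$$

The conditional mean of $U_i$ is at most $q$. The part of $\psi_{i-1}$ outside $P_{e_i}$ has weight at least $(1-U_i)W(\psi_{i-1})$. So (2) gives

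$$W(\psi_{i-1}\mathbf 1_{P_{e_i}})\le(\varepsilon+U_i)W(\psi_{i-1}).$$

Since $\psi_i=\frac12\psi_{i-1}+\frac12\psi_{i-1}\mathbf 1_{P_{e_i}}$, we obtain

$$W(\psi_k)\le W(F)\prod_{i=1}^k\frac{1+\varepsilon+U_i}2.$$

By the inequality of arithmetic and geometric means, the event in the lemma implies

$$\frac1k\sum_iU_i\ge2\cdot2^{-3\varepsilon}-1-\varepsilon\ge1-6\varepsilon.$$

The Azuma–Hoeffding inequality gives the second bound. For the first, convexity gives $q^{-U_i}\le1+U_i/q$, so $\mathbb E[q^{-\sum_iU_i}]\le2^k$. Now apply Markov's inequality to the event $\sum_iU_i\ge k/2$. ∎

Define

$$\omega(t)=W(B(g,t)),\qquad\Gamma(\ell)=\frac1\varepsilon\log_2\frac{\omega(3\ell)}{\omega(\varepsilon\ell)},\qquad\delta_k=9\exp(-2\varepsilon^2k).$$

**Lemma 4.** The output $f$ of $\mathrm{Probe}(c,k)$ has the following properties.

1. (No underestimation) $\Pr[d(c,f)<\ell/2]\le\delta_k$. Also, $\Pr[d(c,f)\le u\ell]\le(16u)^{k/2}$ for every $u>0$.
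2. (Accuracy) If $k\ge\Gamma(\ell)$, there is an event of probability at least $1-\delta_k$, determined by the tests, on which:
   - (a) $d(f,g)\le36\varepsilon\ell$;
   - (b) $\Pr[d(f,g)\le t\mid\text{tests}]\le\frac43\,\omega(t)/\omega(\varepsilon\ell)$ for every $t\geq0$;
   - (c) $d(f,g)\le5t$ whenever $0\le t\le\varepsilon\ell$ and $\omega(t)\ge\frac34\omega(3\ell)$.

*Proof.* For $0<b\le\ell$, let $E(b)$ be the event that some supported program $h$ has $d(c,h)\le b$ and $p(h)\le1-8\varepsilon$. We first bound its probability.

Given such an $h$, choose $a=b(2/3)^j$ with $j\ge1$ so that $s=d(c,h)\in[a,3a/2]$. Put

$$F_a=\{z\in B(c,2a):p(z)\le1-7\varepsilon\}.$$

This set is fixed in advance and contains $c$. By (5),

$$B(h,\varepsilon s)\subseteq F_a\subseteq B(c,2s).$$

Because $h$ is supported, the event of Lemma 3 holds for $F_a$. Moreover, $p\le2a/\ell$ on $F_a$. Therefore

$$\Pr[E(b)]\le\sum_{j\ge1}\min\left\{\exp(-2\varepsilon^2k),\ \bigl(8(2/3)^jb/\ell\bigr)^{k/2}\right\}.\tag{6}$$

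For $b=\ell$, use the first bound when $j\le5$ and the second when $j\ge6$. This gives

$$\Pr[E(\ell)]\le5\exp(-2\varepsilon^2k)+3(0.71)^{k/2}\le8\exp(-2\varepsilon^2k).$$

*Property 1.* If no program is supported, then $d(c,f)\ge\ell$. Otherwise $d(c,f)\ge(1-20\varepsilon)d(c,f_0)$. Outside $E(\ell)$, either $d(c,f_0)>\ell$ or $p(f_0)>1-8\varepsilon$. In both cases $d(c,f_0)\ge(1-8\varepsilon)\ell$ by (5). This proves the first claim.

For the second claim, assume $u<1/16$. If $d(c,f)\le u\ell$, then $d(c,f_0)\le\frac32u\ell$ and $p(f_0)\le\frac32u$. Hence $E(\frac32u\ell)$ holds. By (6), its probability is at most $3(8u)^{k/2}\le(16u)^{k/2}$.

*Property 2.* Let $Z_i$ be the $\mu_{B(g,\varepsilon\ell)}$-mass of the programs that fail $e_i$. These variables are independent, lie in $[0,1]$, and have mean at most $\varepsilon$. By Hoeffding's inequality, $\sum_iZ_i\le2\varepsilon k$ except with probability $\exp(-2\varepsilon^2k)$. We work on the event that this holds and $E(\ell)$ fails.

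By (3), Jensen's inequality and $k\ge\Gamma(\ell)$,

$$W(\varphi_k\mathbf 1_{B(g,\varepsilon\ell)})\ge2^{-2\varepsilon k}\omega(\varepsilon\ell)\ge2^{-3\varepsilon k}\omega(3\ell)\ge2^{-3\varepsilon k}W(B(c,2\ell)).$$

Thus $g$ is supported, so $d(c,f_0)\le\ell$ and $p(f_0)>1-8\varepsilon$. From (5) we get $d(c,f_0)\ge(1-8\varepsilon)\ell$ and $d(f_0,g)\le16\varepsilon\ell$. Consequently,

$$B(g,\varepsilon\ell)\subseteq B_0\subseteq B(g,36\varepsilon\ell),$$

which proves (a). Claim (b) follows from (3), since $W(B_1)\ge\frac34\omega(\varepsilon\ell)$.

In case (c), the set $B(g,t)$ is a candidate in step 3 of the repair rule. Hence $B_1\subseteq B(z,t)$ for some $z$. Lemma 2 gives $d(z,g)\le4t$, and so $d(f,g)\le5t$. ∎

We now fix $k_0\ge500$ so large that

$$\sum_k(k+1)\delta_k\le\tfrac12,$$

where sums over $k$ range over $k_0,2k_0,4k_0,\ldots$. In particular, $\sum_k\delta_k\le1/1000$.

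Assume that the initial program is not $g$. For the analysis, we end the run only when the first probe of a trial returns $g$, which can only increase $T$. Let $(c_n,\rho_n)$ be the state at the start of stage $n$, and put

$$\ell_n=d(c_n,g),\qquad\Psi_n=\max(\ell_n,\rho_n).$$

After the run ends, set $\ell_n$, $\Psi_n$ and $\ell_n/\rho_n$ to zero. Let $\Lambda=\log_2(W(C)/W(\{g\}))$.

We divide the possible errors into levels. Put $t_0=\min_{f\ne g}d(f,g)$ and

$$t_{i+1}=\min\{t\ge t_i/\varepsilon:\ \omega(t)>\tfrac43\omega(t_i)\},$$

with $\min\varnothing=\infty$. The minimum exists because $\omega$ is a right-continuous step function. Let $I$ be the first index with $t_I=\infty$. Then $I\le1+3\Lambda$.

Set $t_i=0$ for $i<0$, $t_i=\infty$ for $i>I$, and $\omega(\infty)=W(C)$. For $0\le i<I$, *level $i$* is the interval $[t_i,t_{i+1})$. Define

$$\Gamma_i=\frac1\varepsilon\log_2\frac{\omega(t_{i+2})}{\omega(t_{i-11})}.$$

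By telescoping,

$$\sum_{i=0}^{I-1}\Gamma_i\le13\Lambda/\varepsilon.\tag{7}$$

Also, $\Gamma(\ell)\le\Gamma_i$ for every positive $\ell\in[t_{i-10},t_{i+1})$.

**Lemma 5.** Condition on the history before stage $n$, and suppose that $\ell_n$ is in level $i$.

1. (Cost) The expected number of rounds in the stage is at most $12(k_0+\Gamma_i+2\ell_n/\rho_n)$.
2. (Contraction) $\Psi_{n+1}\le\ell_n/4$ with probability at least $0.999$, and $\mathbb E[\Psi_{n+1}]\le\Psi_n$.
3. (Skipping) If $t_i/\varepsilon\le\ell_n<t_{i+1}/3$, then $\ell_{n+1}\le5t_i$ with probability at least $0.999$.
4. (Calibration) $\mathbb E[\ell_{n+1}/\rho_{n+1}]\le33$.

*Proof.* We drop the subscript $n$.

*Property 1.* Consider a trial with $k\ge k^*=\max(k_0,\Gamma_i,2\ell/\rho)$. The accuracy event of its first probe has probability at least $1-\delta_k$. On that event, $d(f,g)\le36\varepsilon\ell$.

The inequality $d(f,g)<t_{i-10}$ is impossible if $i<10$. Otherwise, by Lemma 4.2(b), its conditional probability is at most

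$$\frac43\cdot\frac{\omega(t_{i-10})}{\omega(t_{i-1})}\le\left(\frac34\right)^8<\frac18.$$

When this inequality fails and $f\ne g$, we have $k\ge\Gamma(d(f,g))$. The second probe is then accurate with probability at least $1-\delta_k$. In that case

$$d(f,f')\le(1+36\varepsilon)36\varepsilon\ell\le\frac{(1-36\varepsilon)\ell}{10}\le\frac{d(c,f)}{10},\qquad d(c,f)\le2\ell\le k\rho.$$

So each such trial ends the stage with conditional probability at least $1-\frac18-2\delta_k\ge\frac34$.

Let $k_1<2k^*$ be the first trial size that is at least $k^*$. A trial of size $k$ costs at most $2k$ rounds. The expected total is therefore at most

$$2k_1+\sum_{j\ge0}2k_12^j4^{-j}=6k_1\le12k^*.$$

*Property 2.* Suppose the accepted trial satisfies $d(f,f')\ge d(f,g)/2$. Then (4) gives $d(f,g)\le d(c,f)/5$, and the triangle inequality gives $d(c,f)\le\frac54\ell$. Hence $\Psi_{n+1}\le\ell/4$.

By Lemma 4.1, the probability that trial $k$ is run and violates this supposition is at most $\delta_k$. Even then, acceptance implies $\Psi_{n+1}\le\ell+k\rho\le(k+1)\Psi$. Summing over $k$ proves the first claim and gives $\mathbb E[\Psi_{n+1}]\le\frac14\Psi+\frac12\Psi$.

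*Property 3.* By the definition of $t_{i+1}$, we have $\omega(3\ell)\le\frac43\omega(t_i)\le\frac43\omega(\varepsilon\ell)$. Thus $\Gamma(\ell)\le k_0$. Apply Lemma 4.2(c) with $t=t_i$ to the first probe of every trial, and take a union bound.

*Property 4.* Let $Y_k=d(f,g)/d(f,f')$ in trial $k$, and let $Y_k=0$ if its second probe is not run. Lemma 4.1 gives $\Pr[Y_k\ge y]\le(16/y)^{k/2}$. Hence

$$\mathbb E\left[\frac{\ell_{n+1}}{\rho_{n+1}}\right]\le32+\sum_k\int_{32}^\infty(16/y)^{k/2}\,dy\le32+32\sum_k2^{-k/2}\le33.\qquad∎$$

We can now complete the argument.

*Proof of Theorem 1.* We first bound the number of stages that start in level $i$. Suppose stage $n$ does. With conditional probability at least $1/2$, the conclusions of Lemma 5.2 and, where applicable, Lemma 5.3 hold in all seven stages $n,\ldots,n+6$.

In that case $\ell_{n+1}<t_{i+1}/3$. If $\ell_{n+1}\ge t_i/\varepsilon$, skipping gives $\ell_{n+2}\le5t_i$. Otherwise contraction gives $\ell_{n+2}\le t_i/\varepsilon$. After five more contractions,

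$$\Psi_{n+7}\le500\,t_i/4^5<t_i/2.$$

By Lemma 5.2, $(\Psi_n)$ is a nonnegative supermartingale. The maximal inequality shows that it then stays below $t_i$ forever with probability at least $1/2$.

Thus, after any visit to level $i$, there is conditional probability at least $1/4$ of no visit seven or more stages later. The expected number of visits is at most $7\cdot4=28$. The expected number of stages is therefore at most $28I$.

The first stage has $\ell/\rho\le1$, so Lemma 5.4 gives $\mathbb E[\sum_n\ell_n/\rho_n]\le1+33\cdot28I$. Summing Lemma 5.1 and using (7),

$$\mathbb E[T]\le12\left[28\left(Ik_0+\frac{13\Lambda}\varepsilon\right)+2(1+33\cdot28I)\right].$$

Since $I\le1+3\Lambda$, this proves the first bound. The second is a special case. The third follows from Lemma 1 and $\log_2500<9$. ∎

### A.2 Proof of Theorem 2

We use the following counting fact.

**Lemma 6.** Consider a deterministic procedure that adaptively submits at most $K$ strings in $\{0,1\}^n$. For each one, it learns the first position where the string differs from an unknown $u^\star$. It then outputs a string. There are at most $\sum_{i\le K}\binom ni$ values of $u^\star$ for which it outputs $u^\star$ without having submitted it.

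*Proof.* Let $J$ be the set of answers that exceed all earlier answers. We claim that $J$ determines the run. If the largest answer so far is $j$, the run so far determines the first $j$ bits of $u^\star$. If the next string conflicts with these bits, its answer is already determined. Otherwise its answer is the next element of $J$. Hence $J$ determines the output, and $|J|\le K$. ∎

*Proof of Theorem 2.* Put $M=2^n$ and $\zeta=1/(8M)$. The programs are the pairs $(a,u)\in\{1,\ldots,M\}\times\{0,1\}^n$. There are two kinds of input.

- Each $z\in\{0,1\}^M$ has unnormalized mass $2\cdot2^{-M}$, and program $(a,u)$ outputs $z_a$.
- Each $j\in\{1,\ldots,n\}$ has unnormalized mass $\zeta^j$, and program $(a,u)$ outputs $u_j$.

Write $g=(a^\star,u^\star)$, and define an ideal tester as follows. If $a\ne a^\star$, it picks a uniform $z$ with $z_a\ne z_{a^\star}$. If $a=a^\star$, it picks the least $j$ with $u_j\ne u_j^\star$.

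In both cases, the ideal and actual tests differ in total variation by at most $\zeta$. Since $T\le M$, replacing the tester changes the success probability by at most $1/8$. We use the ideal tester below and add $1/8$ to each bound.

*Property 1.* Fix $u^\star$. We bound the probability of generating any program with first component $a^\star$.

Let $\mathbb P_0$ be the process in which every test at $(a,u)$ is $(z,1-z_a)$ with $z$ uniform. Let $\mathbb P_j$ be the same process, except that $z$ is conditioned on $z_j\ne z_a$ whenever $a\ne j$. In all these processes, report errors to the selection rule as though the first component were wrong. Such errors depend only on $u$ and $u^\star$. Then $\mathbb P_j$ agrees with the search for $a^\star=j$ until first component $j$ appears.

When a node carrying $c=(a,u)$ is first selected, draw all $w$ of its potential tests and the vector $Z\in C^w$ of its potential children. Let $Q_j^c$ be the law of $Z$ under $\mathbb P_j$, and put

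$$\kappa_j(c)=\mathrm{KL}(Q_j^c\,\|\,Q_0^c),$$

so that $\kappa_a(c)=0$. For $j\ne a$, let $S_j$ indicate that $z_j\ne z_a$ in all $w$ tests. Under $\mathbb P_0$, these indicators are independent with mean $2^{-w}$, and $Q_j^c$ is the law of $Z$ given $S_j=1$. Therefore the mutual information satisfies $I(S_j;Z)\ge2^{-w}\kappa_j(c)$. By independence,

$$\sum_j\kappa_j(c)\le2^w\sum_{j\ne a}I(S_j;Z)\le2^wH(Z)\le2^ww\ln(4^n)=:b.$$

Let $G_j$ be the event that first component $j$ appears, or that the sum of $\kappa_j$ over the distinct selected nodes exceeds $1/8$. At most $N+T$ programs are generated and at most $T$ nodes are selected. By Markov's inequality,

$$\sum_j\mathbb P_0(G_j)\le N+T+8Tb.$$

Let $\widetilde{\mathbb P}_j$ follow $\mathbb P_j$ until the first node that would take this running sum above $1/8$, and use $Q_0^c$ from that node onward. The two processes agree until $G_j$ occurs, so $\widetilde{\mathbb P}_j(G_j)=\mathbb P_j(G_j)$.

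The chain rule gives $\mathrm{KL}(\widetilde{\mathbb P}_j\|\mathbb P_0)\le1/8$. By Pinsker's inequality, $\mathbb P_j(G_j)\le\mathbb P_0(G_j)+1/4$. Averaging over $j$ and using $1+8b\le12\cdot2^wwn$ proves the bound.

*Property 2.* Give each potential node an address consisting of its root and the child numbers $(i_1,\ldots,i_h)$ along its path. A node generated within $T$ rounds satisfies $i_1+\cdots+i_h\le T$. Whatever the selection rule does, every generated node therefore has one of at most $N\sum_{h\le K}\binom Th$ addresses.

Fix $a^\star$, the initial programs, and the repair rule's random choices at every address. For every address and every $a\ne a^\star$, also fix the tests that would be drawn there if its program had first component $a$. All these choices are independent of $u^\star$.

Now fix an address. Its program depends on $u^\star$ only through the ancestors with first component $a^\star$. Each such ancestor learns a single first position of disagreement, however often it is refined. By Lemma 6, at most $\sum_{i\le K}\binom ni$ values of $u^\star$ make this address correct while all its ancestors are incorrect. The success probability is thus at most

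$$\frac N{2^n}\sum_{h\le K}\binom Th\sum_{i\le K}\binom ni\le\frac N{2^n}\left(\frac{\mathrm eT}K\right)^K\left(\frac{\mathrm en}K\right)^K\le\frac N{2^n}\left(\frac{8nT}{K^2}\right)^K.$$

*Property 3.* Fix $a^\star$ and all random choices, as above. Each of the $N+T$ generated programs depends on $u^\star$ through at most $T$ first positions of disagreement. Apply Lemma 6 to each program and sum. ∎
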